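# The Price of Site Dropouts in Distributed Differentially Private Computation of Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

With correlated noise, sites that send one message each can privately compute an average as accurately as if their data were pooled. We determine how far this extends to arbitrary functions of $N$ samples with sensitivity $O(1/N)$ when $k$ of the messages fail to arrive. For fixed $k$ and sufficiently many sites, the optimal worst-case error under $(\epsilon,\delta)$-differential privacy is $(\epsilon N)^{-2/(k+2)}$, up to a factor logarithmic in $1/\delta$. One dropout therefore turns the pooled rate $1/N$ into $N^{-2/3}$, and two turn it into $N^{-1/2}$. Logarithmically many dropouts force constant error. For fixed $k$, small $\delta$ and sites holding at least $\log(1/\delta)/\epsilon$ samples, our bounds match up to constants for every number of sites. The lower bound allows arbitrary correlated randomness, messages and decoders, and it assumes no collusion. The hard function is the minimum of an empirical cost.

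## 1 Introduction

Hospitals and laboratories often want a statistic of their combined data but cannot hand the data to a common party. A trusted curator holding all $N$ samples could release a broad class of statistics with differential privacy (DP). Any function that one sample changes by at most $1/N$ can be released with error $O(1/(\epsilon N))$ [2].

Imtiaz, Mohammadi and Sarwate [1] proposed Correlation Assisted Private Estimation (CAPE) to reach pooled accuracy without a curator. The sites generate correlated noise independently of their data, and then each sends one message to an aggregator. Those authors describe the scope of CAPE by a condition on sensitivity, whose basic case is sensitivity $1/N$ [1, Proposition 2]. They also note that their noise generation survives site dropouts.

Two issues remain. Their proposition compares noise variances, but for a nonlinear function the average of the local values can be far from the pooled value. In addition, a site may drop out after the noise has been fixed. We ask how accurately *any* one-message protocol can compute the whole class of functions when this happens.

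**Related Works.** Work on dropouts has concentrated on sums. Secure aggregation [4] repairs them through additional rounds. Chan, Shi and Song [5] tolerate failures in private summation without such rounds, and Sabater et al. [6] study the residual noise that dropouts leave. Vithana et al. [7] optimize correlated Gaussian noise and linear decoders for one-round mean estimation. For a fixed number of dropouts, their error keeps the order $1/N$. See [8] for recent work on matching the central model with correlated noise.

General functions can be computed with one message per party by private simultaneous messages (PSM) protocols [9, 10]. Ad hoc PSM [11] allows parties to be absent, and necessarily reveals the function's value on every large enough subset of the senders. The residual function attack [12] is the analogous leakage under collusion. These works do not determine what accuracy is compatible with DP.

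The closest lower bound we know is that of Jain et al. [13] for continual observation. They show that the largest attribute sum in a stream of length $T$ has error $\tilde\Theta(T^{1/3})$, attained by periodic recomputation. Our hard function is of the same type, and we borrow their idea of using auxiliary samples to steer the optimizer. Their reduction changes many samples between answers and applies to a trusted curator. In our problem a curator can do well (Section 3.1), so a different argument is needed. We also use the fingerprinting method [14, 15]. We know of no earlier bounds on the worst-case cost of dropouts for general low-sensitivity functions.

**Our Contribution.** Let $S$ be the number of sites and $k$ the number of dropouts.

- We give a one-message protocol with error $O\big((\sqrt{\log(1/\delta)}/(\epsilon N))^{2/(k+2)}\big)$ for every low-sensitivity function. Its error is smaller when there are few sites (Theorem 2).
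- We prove that no one-message protocol improves the exponent. For fixed $k$ and moderately large sites, the dependence on $S$, $N$, $\epsilon$ and $\delta$ is optimal up to constants (Theorem 3 and Corollary 1).
- We locate the number of dropouts at which computation becomes impossible. For fixed $\epsilon$ and $S/\log N\to\infty$, the optimal error tends to zero if and only if $k=o(\log N)$ (Corollary 2).

## 2 Data and Privacy Model

**Notation.** We write $[S]=\{1,\dots,S\}$ and use $\mathbf 1[\cdot]$ for an indicator. Logarithms are natural unless a base is shown.

**Distributed Data Setting.** Site $s\in[S]$ holds a dataset $\mathbb D_s$ of $N_s=N/S$ samples from a finite alphabet. A set $T$ of $S-k$ sites survives. Their combined dataset $\mathbb D_T$ has $n=(S-k)N_s$ samples. Unless stated otherwise,
$$1\le k\le S/2,\qquad 0<\epsilon<1,\qquad \epsilon N\ge1,\qquad 0\le\delta\le\frac1{100N}.$$
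In particular, $N/2\le n\le N$.

**Definition 1 (One-Message Protocol).** Random variables $(R_0,R_1,\dots,R_S)$ are drawn from an arbitrary joint distribution, independently of the data. Site $s$ sends $M_s=\varphi_s(\mathbb D_s,R_s)$. Given $T$, the aggregator outputs a real number $F_T$ that is a function of $T$, $R_0$ and $(M_s)_{s\in T}$.

Private coins are included in the $R_s$. The definition covers CAPE, its distributed functional mechanism, and protocols with a trusted dealer. We ask for accuracy when exactly $k$ sites drop out. If fewer do, the aggregator can discard messages.

**Definition 2 (Privacy).** Two distributions $P,Q$ are $(\epsilon,\delta)$-close if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for every event $E$. A protocol is $(\epsilon,\delta)$-DP if replacing one sample leaves the law of the view $(R_0,M_1,\dots,M_S)$ $(\epsilon,\delta)$-close to its previous law.

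The view contains all $S$ messages, as in [1, 7], because a site cannot know whether the others will drop out. Replacing $m$ samples gives $(m\epsilon,me^{m\epsilon}\delta)$-close views by group privacy [3].

**Definition 3 (Optimal Error).** A real function $f$ on multisets of $n$ samples has *low sensitivity* if replacing one sample changes it by at most $1/n$. The error of a protocol for $f$ is
$$\max_{\mathbb D_1,\dots,\mathbb D_S}\ \max_{|T|=S-k}\ \mathbb E\,|F_T-f(\mathbb D_T)|.$$
Let $\mathcal E(f)$ be the infimum of this error over $(\epsilon,\delta)$-DP one-message protocols. Let $\mathcal E$ be the supremum of $\mathcal E(f)$ over finite alphabets and low-sensitivity functions.

**The Rate.** Put $B=\binom{S-1}{k}$, the number of survivor sets containing a given site. For $\ell\in[1,\infty]$ and $L\ge1$, define
$$\nu_\ell(L)=\frac{\sqrt{L\min\{L,\ell\}}}{\epsilon N}.$$
Let $u_\ell\ge1$ be the unique solution of $\nu_\ell(u^k)=1/u$, and set $\rho(\ell)=\min\{1/u_\ell,\ \nu_\ell(B)\}$. Explicitly,
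$$\rho(\ell)=\min\left\{\Big(\frac{\sqrt\ell}{\epsilon N}\Big)^{\frac2{k+2}},\ \Big(\frac1{\epsilon N}\Big)^{\frac1{k+1}},\ \frac{\sqrt{B\ell}}{\epsilon N},\ \frac{B}{\epsilon N}\right\}.\tag{1}$$
Since $\nu_\ell$ is increasing, we also have
$$\rho(\ell)=\max_{1\le L\le B}\min\{L^{-1/k},\ \nu_\ell(L)\},\tag{2}$$
where $L$ ranges over real numbers.

## 3 Private Computation with Dropouts

### 3.1 Conventional Approaches

In CAPE, site $s$ adds $e_s+g_s$ to its local average. The $e_s$ are independent $\mathcal N(0,\tau^2)$ variables with their mean subtracted, and the $g_s$ are independent $\mathcal N(0,\tau^2/S)$ variables. The average of the surviving messages has variance
$$\frac{\tau^2}{(S-k)^2}\left(\frac{k(S-k)}S+\frac{S-k}S\right)=\frac{(k+1)\tau^2}{S(S-k)}.$$
For averages, a fixed number of dropouts thus costs only a constant factor.

For a general $f$, consider a curator who sees all the data and must answer for every $T$ at once. The values $f(\mathbb D_T)$ lie within $2k/S$ of one another. A single noisy value therefore answers all of them with error $O(k/S+1/(\epsilon N))$. For fixed $k$ and $N_s=1$, this is the pooled rate. The loss proved in Section 4 comes from a further constraint: $F_T$ cannot depend on data outside $T$.

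### 3.2 Proposed Scheme

**Trust/Collusion Model.** The sites share randomness that is hidden from the aggregator, and no site colludes with the aggregator. Remark 5 shows that this restriction is necessary for general functions.

**Correlated Noise.** We use correlated masks over a finite field, through the following known result. Appendix A gives a short proof.

**Lemma 1 (PSM [9, 10]).** *Let $G$ be a function on a product of finite sets, with one input held by each party. Using shared randomness, each party can send one message so that the messages determine the value of $G$, and their joint law depends on the inputs only through that value.*

**Detailed Description.** We group the sites into blocks and treat the loss of a site as the loss of its block. Larger blocks mean fewer answers to protect, but more discarded data.

> **Algorithm 1** (parameter: an integer $g$ with $k<g\le S$)
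>
> 1. Partition the sites into $g$ nonempty blocks of size at most $\lceil S/g\rceil$. Put $L=\binom{g-1}{k}$.
> 2. For each set $J$ of $k$ blocks, let $U_J$ be the sites outside those blocks. Let $v_J$ be the value of $f$ on their data, padded to size $n$ with copies of a fixed sample.
> 3. For each $J$, the first site of $U_J$ draws independent noise $\xi_J$. If $L\le\log(1/\delta)$, it is Laplace with scale $L/(n\epsilon)$. Otherwise it is Gaussian with standard deviation $\sqrt{3L\log(1/\delta)}/(n\epsilon)$.
> 4. For each $J$, the sites of $U_J$ run an independent instance of Lemma 1. Its output $y_J$ is the point of the range of $f$ nearest to $v_J+\xi_J$, with ties broken in a fixed way. Each site sends all of its messages together.
> 5. The aggregator chooses a $J$ whose blocks contain all the dropouts and outputs $y_J$.

Lemma 1 applies in Step 4 because $\xi_J$ acts only through a map from the finite range of $f$ to itself. The first site includes that map in its input.

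**Theorem 1 (Privacy of Algorithm 1).** *For every low-sensitivity $f$, Algorithm 1 is an $(\epsilon,\delta)$-DP one-message protocol.*

*Proof.* One sample affects at most $L$ coordinates of $(v_J)_J$, each by at most $1/n$. This vector has $\mathcal L_1$-sensitivity at most $L/n$ and $\mathcal L_2$-sensitivity at most $\sqrt L/n$. Since $3\log(1/\delta)>2\log(1.25/\delta)$ for $\delta>0$ in our range, the Laplace and Gaussian mechanisms [3] make $(v_J+\xi_J)_J$ an $(\epsilon,\delta)$-DP release. Given the noise, the PSM transcripts are independent, and transcript $J$ has a law determined by $y_J$. The view is therefore a randomized post-processing of this release. ∎

### 3.3 Utility Analysis

**Theorem 2 (Upper Bound).** $\mathcal E\le19\,\rho(\log(1/\delta))$.

**Remark 1.** When $k=0$, one instance of Lemma 1 with Laplace noise gives error $O(1/(\epsilon N))$. Without dropouts or collusion, the pooled rate is attainable for every low-sensitivity function.

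*Proof.* Write $\ell=\log(1/\delta)$ and $u=u_\ell$. Since $n\ge N/2$, we have $\mathbb E|\xi_J|\le4\nu_\ell(L)$.

The chosen $U_J$ omits at most $k(\lceil S/g\rceil-1)$ surviving sites. Hence $|v_J-f(\mathbb D_T)|\le2k/g$, and this bias is zero when $g=S$. Rounding at most doubles the error, because $f(\mathbb D_T)$ belongs to the range of $f$.

Taking $g=S$ gives error at most $8\nu_\ell(B)$. It remains to achieve $19/u$. If $u<e$, a constant output suffices, since the range of $f$ has diameter at most $1$. Otherwise take $g=\min\{\lfloor ku/e\rfloor+1,S\}>k$. Then $L\le(e(g-1)/k)^k\le u^k$, and the bias is at most $2e/u$. The error is at most $2(2e+4)/u\le19/u$. ∎

## 4 Lower Bound for Distributed Computation of Functions

Put
$$\lambda=\max\left\{1,\ \min\left\{\epsilon N_s,\ \log\frac1{100N\delta}\right\}\right\}.$$

**Theorem 3 (Lower Bound).** *There is an absolute constant $c>0$ such that:*

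*(a) $\mathcal E\ge c\,\rho(\lambda)/k$.*

*(b) $\mathcal E\ge c\,(\epsilon N)^{-4/\kappa}$ for every integer $1\le\kappa\le k$ with $S\ge10\kappa(\epsilon N)^{4/\kappa}$.*

*Each bound is witnessed by the minimum of an empirical average of costs in $\{0,1\}$.*

**Remark 2.** The hard function is a sum over many clusters of sites. In each cluster, the identities of some absent samples form an address, and the cluster contributes the entries of private tables at that address. By ignoring messages, the aggregator can try every address of one cluster. Privacy then limits how much that cluster can influence the output.

The aggregator cannot try the addresses of all clusters in one execution, and it does not need to. The surviving messages carry no information about what the dropped sites held, so the limit applies to each cluster in turn.

### 4.1 The Hard Function

Fix integers $1\le\kappa\le k$, $g\ge\kappa$, $d\ge1$ and $r\ge1$ with
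$$r(g-\kappa+d)\le S-k.\tag{3}$$
Let $\mathcal C$ be a family of $L\ge1$ subsets of $[g]$, each of size $\kappa$, such that $|A\setminus A'|\ge d$ for distinct $A,A'\in\mathcal C$. We call its members *addresses*.

The parameter of the cost function is $\mathbf w=(w_1,\dots,w_r)\in\mathcal C^r$. There are three kinds of samples.

| Sample | Range | Cost at $\mathbf w$ |
|---|---|---|
| blank | | $0$ |
| tag $(t,v)$ | $t\in[r]$, $v\in[g]$ | $\mathbf 1[v\in w_t]$ |
| table $(t,x)$ | $t\in[r]$, $x\in\{0,1\}^{\mathcal C}$ | $x(w_t)$ |

Define
$$f(\mathbb D)=\min_{\mathbf w\in\mathcal C^r}\frac1n\sum_{z\in\mathbb D}\mathrm{cost}(z;\mathbf w).$$
This function has low sensitivity.

A list $Y$ of $S-k$ local datasets is *regular* if it consists of $r$ clusters followed by all-blank datasets. Cluster $t$ has an address $A_t\in\mathcal C$ and contains:

- for each $v\in[g]\setminus A_t$, one dataset with $N_s$ copies of the tag $(t,v)$;
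- $d$ datasets made of tables $(t,x)$ and blanks.

The tags of cluster $t$ cost $N_s|w_t\setminus A_t|$. This is zero at $w_t=A_t$ and at least $dN_s$ at every other address. The tables of the cluster cost between $0$ and $dN_s$. Hence $w_t=A_t$ is optimal, and
$$f(Y)=\frac1n\sum_{\text{tables }(t,x)\text{ in }Y}x(A_t),\tag{4}$$
where tables are counted with multiplicity.

### 4.2 Error on Regular Lists

Fix an $(\epsilon,\delta)$-DP one-message protocol. Assign the datasets of $Y$ to distinct sites uniformly at random, let $T$ be the set of those sites, and let $\mathcal P_Y$ be the law of $F_T$. By Definition 1, *this law does not depend on the data at the other $k$ sites*.

We need two consequences of privacy, proved in Appendix B.

**Lemma 2.** *Let $P,Q$ be $(\epsilon',\delta')$-close, and let $|Z|\le1$.*

*(i) If $\mathbb E_PZ=0$, then $\mathbb E_QZ\le\sinh(\epsilon')\,\mathbb E_P|Z|+2\delta'$.*

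*(ii) If $P(Z>z)\le e^{-z^2/(2\sigma^2)}$ for all $z>0$, then $\mathbb E_QZ\le\sigma\big(\sqrt{2\epsilon'}+\sqrt{\pi/2}\big)+\delta'$.*

**Proposition 1.** *Let $\alpha$ be the maximum of $\mathbb E_{F\sim\mathcal P_Y}|F-f(Y)|$ over regular lists $Y$. Then*
$$\alpha\ge\frac1{4000}\min\left\{\frac{rd}S,\ \nu_\lambda(L)\right\}.$$

*Proof.* We will choose integers $1\le m\le N_s$ and $1\le h\le r\lfloor dN_s/m\rfloor$. Write $h=h_1+\dots+h_r$ with integers $0\le h_t\le dN_s/m$. Cluster $t$ will hold $h_t$ tables, each repeated $m$ times, in fixed positions.

**Step 1: hybrid distributions.** Generate cluster $t$ as follows.

1. Draw $A_t$ uniformly from $\mathcal C$.
2. Draw independent biases $p_A\in[0,1]$ for $A\in\mathcal C$. They are uniform except at $A=A_t$. There the density is $2p$ if the cluster is *high* and $2(1-p)$ if it is *low*.
3. Draw tables $x^1,\dots,x^{h_t}$ with independent entries $x^j(A)\sim\mathrm{Bernoulli}(p_A)$.

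In the hybrid $H_t$, the clusters are independent, the first $t$ are high, and the others are low. The output $F$ is then drawn from $\mathcal P_Y$. Define
$$\psi(F)=\min\Big\{1,\max\Big\{0,\frac{nF}{mh}\Big\}\Big\}-\frac12 .$$
By (4), $nf(Y)/(mh)$ lies in $[0,1]$. Its mean is $2/3$ under $H_r$ and $1/3$ under $H_0$. Therefore
$$\mathbb E_{H_r}\psi-\mathbb E_{H_0}\psi\ge\frac13-\frac{2\alpha n}{mh}.\tag{5}$$

**Step 2: trying every address of one cluster.** Fix $t\in[r]$ and consider the following experiment. Draw the other clusters from their common law under $H_{t-1}$ and $H_t$. For cluster $t$, draw *all* biases uniformly, draw its tables from them, and include the datasets of *all* $g$ tags. Together with the all-blank datasets, this gives $S-k+\kappa$ datasets. Add $k-\kappa$ spare blank datasets. Assign all $S$ datasets to sites by a uniform permutation, and run the protocol once.

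For $A\in\mathcal C$, let $T_A$ omit the spare sites and the sites holding the tags $(t,v)$ with $v\in A$. Put $b_A=\psi(F_{T_A})$.

For each fixed $A$, the datasets on $T_A$ form a regular list with $A_t=A$, and they are assigned to sites uniformly at random. Reweighting by the density of $p_A$ gives
$$\mathbb E_{H_t}\psi=\frac1L\sum_A\mathbb E[2p_Ab_A],\qquad \mathbb E_{H_{t-1}}\psi=\frac1L\sum_A\mathbb E[2(1-p_A)b_A].\tag{6}$$

Given the tables of cluster $t$, the variable $b_A$ is independent of $p_A$. The conditional mean of $p_A$ is $(1+\sum_jx^j(A))/(h_t+2)$. Rearranging yields the fingerprinting identity
$$\mathbb E[(2p_A-1)b_A]=\sum_{j=1}^{h_t}\mathbb E[(x^j(A)-p_A)b_A].$$
Combining it with (6), we obtain
$$\mathbb E_{H_t}\psi-\mathbb E_{H_{t-1}}\psi=\sum_{j=1}^{h_t}\mathbb EZ_j,\qquad Z_j=\frac2L\sum_Ab_A\,(x^j(A)-p_A).\tag{7}$$
Note that $|Z_j|\le1$.

**Step 3: applying privacy.** Let $Q$ be the joint law of all variables in this experiment, including the view but excluding $R_1,\dots,R_S$. Let $P$ be their joint law when the $m$ copies of $x^j$ are replaced by blanks in the protocol's input. Under $P$, the table $x^j$ is still drawn and still appears in the formula for $Z_j$.

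Condition on the biases, tables, other clusters and permutation. The two inputs then differ in $m$ samples, and $Z_j$ is a function of the view. After averaging, $P$ and $Q$ are $(m\epsilon,me^{m\epsilon}\delta)$-close. When $m=1$, they are $(\epsilon,\delta)$-close.

Under $P$, the vector $(b_A)_A$ is independent of $x^j$ given the biases. Conditionally on this vector and the biases, $Z_j$ is a sum of $L$ independent centered terms, each ranging over an interval of length at most $1/L$. Put $\sigma=1/(2\sqrt L)$. Then $\mathbb E_PZ_j=0$ and $\mathbb E_P|Z_j|\le\sigma$, and Hoeffding's inequality gives $P(Z_j>z)\le e^{-z^2/(2\sigma^2)}$. Lemma 2 now shows that $\mathbb E_QZ_j\le a$, where we may take either
$$a=\frac{0.59\,\epsilon}{\sqrt L}+2\delta\quad\text{if }m=1,\tag{8}$$
or
$$a=1.6\sqrt{\frac{m\epsilon}L}+me^{m\epsilon}\delta\quad\text{if }m\epsilon\ge\tfrac12.\tag{9}$$

Summing (7) over $t$ and using (5) gives $1/3-2\alpha n/(mh)\le ha$. Consequently,
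$$ha\le0.17\quad\Longrightarrow\quad\alpha\ge\frac{mh}{13N}.\tag{10}$$

**Step 4: choosing $m$ and $h$.** Put $\lambda'=\min\{L,\lambda\}$ and $\nu=\nu_\lambda(L)=\sqrt{L\lambda'}/(\epsilon N)$. Recall that $mh\le rdN_s\le N$.

*Case 1: $\lambda'>100$.* Take $m=\lfloor\lambda'/(100\epsilon)\rfloor\ge1$. Then $1/2\le\lambda'/200\le m\epsilon\le L/100$. The definition of $\lambda$ gives $m\le N_s$ and $Ne^{m\epsilon}\delta\le0.01$. Take
$$h=\min\left\{r\Big\lfloor\frac{dN_s}m\Big\rfloor,\ \Big\lfloor\frac1{10}\sqrt{\frac L{m\epsilon}}\Big\rfloor\right\}\ge1.$$
By (9), $ha\le0.17$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have $mh/N\ge\min\{rd/(2S),\ \nu/283\}$. Apply (10).

*Case 2: $\lambda'\le100$ and $\sqrt L\ge4\epsilon$.* Take $m=1$ and $h=\min\{rdN_s,\lfloor\sqrt L/(4\epsilon)\rfloor\}$. By (8), $ha\le0.17$. Also $h/N\ge\min\{rd/S,\ \nu/80\}$. Apply (10).

*Case 3: $\lambda'\le100$ and $\sqrt L<4\epsilon$.* Here $\nu<40/N$. Take two regular lists that contain one table, differ only in that table, and have values $0$ and $1/n$. Their output laws are $(\epsilon,\delta)$-close. Applying this to $nF$ clipped to $[0,1]$ gives $1-n\alpha\le e^\epsilon n\alpha+\delta$. Hence $\alpha\ge1/(4n)\ge\nu/160$. ∎

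*Proof of Theorem 3.* The error of the protocol for $f$ is at least $\alpha$, so it suffices to choose parameters in Proposition 1.

(a) Write $u=u_\lambda$. Take $\kappa=k$, $d=1$ and $g=\min\{\lceil ku\rceil,S-1\}$. Let $\mathcal C$ contain all $k$-subsets of $[g]$. Then $L=\binom gk\ge\min\{u^k,B\}$, so $\nu_\lambda(L)\ge\rho(\lambda)$.

Take $r=\lfloor(S-k)/(g-k+1)\rfloor\ge1$. Since $g-k+1\le2ku$, we have $r/S\ge1/(8ku)\ge\rho(\lambda)/(8k)$.

(b) Let $q=\lceil4(\epsilon N)^{4/\kappa}\rceil\le5(\epsilon N)^{4/\kappa}$, $g=\kappa q$ and $d=\lceil\kappa/2\rceil$. Identify a word in $[q]^\kappa$ with its graph, a $\kappa$-subset of $[\kappa]\times[q]$. Then $|A\setminus A'|$ is Hamming distance.

A ball of radius $d-1$ contains at most $2^\kappa q^{\kappa/2}$ words. Greedy selection therefore gives a family with $L\ge(q/4)^{\kappa/2}\ge(\epsilon N)^2$, so $\nu_\lambda(L)\ge1$.

The hypothesis gives $g\le S/2$. Thus $r=\lfloor S/(2g)\rfloor\ge1$ satisfies (3), and $rd/S\ge1/(8q)\ge(\epsilon N)^{-4/\kappa}/40$. ∎

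### 4.3 The Optimal Error

**Corollary 1 (Fixed Number of Dropouts).**

*(a) If $\delta\le(100N)^{-2}$ and $\epsilon N_s\ge\min\{B,\log(1/\delta)\}$, then*
$$\frac c{\sqrt2\,k}\,\rho(\log(1/\delta))\le\mathcal E\le19\,\rho(\log(1/\delta)).$$

*(b) For any site size, if $\delta>0$ and $S\ge k(\epsilon N)^{2/(k+2)}+1$, then*
$$\frac ck\Big(\frac1{\epsilon N}\Big)^{\frac2{k+2}}\le\mathcal E\le19\Big(\frac{\sqrt{\log(1/\delta)}}{\epsilon N}\Big)^{\frac2{k+2}}.$$

*Proof.* By (2), $\rho$ is nondecreasing, $\rho(\ell)=\rho(\min\{\ell,B\})$, and $\rho(2\ell)\le\sqrt2\,\rho(\ell)$. In (a), we have $2\lambda\ge\min\{B,\log(1/\delta)\}$. In (b), we have $B\ge((S-1)/k)^k\ge u_1^k$, so $\rho(\lambda)\ge\rho(1)=(\epsilon N)^{-2/(k+2)}$. Apply Theorems 2 and 3(a). ∎

**Corollary 2 (Growing Number of Dropouts).** *If $k\ge40\log_2(\epsilon N)+10$, then $\mathcal E\ge c/2$. Moreover, if $\epsilon$ is fixed, $N\to\infty$ and $S/\log N\to\infty$, then $\mathcal E\to0$ if and only if $k=o(\log N)$.*

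*Proof.* For the first claim, use Theorem 3(b) with $\kappa=\lfloor4\log_2(\epsilon N)\rfloor+1$. Then $(\epsilon N)^{4/\kappa}\le2$ and $S\ge2k\ge20\kappa$.

If $k=o(\log N)$, Theorem 2 gives $\mathcal E\le19(\epsilon N)^{-1/(k+1)}\to0$. Otherwise $k\ge\gamma\log N$ along a subsequence, for some $\gamma>0$. Theorem 3(b) with $\kappa=\lceil\gamma\log N\rceil$ eventually gives $\mathcal E\ge ce^{-4/\gamma}$ along that subsequence. ∎

### 4.4 Scope of the Lower Bound

**Remark 3 (Short Samples).** When $N_s=1$ and $k$ is fixed, Theorem 3(a) holds with samples of $O(\log N)$ bits. Label the addresses by distinct nonzero binary vectors of length $\lceil\log_2(L+1)\rceil$, and allow only tables that are linear functions of the label modulo $2$. A uniform such table has unbiased, pairwise independent entries.

Here $\lambda=m=1$, and each cluster has at most one table. Define high and low by conditioning on $x(A_t)=1$ and $x(A_t)=0$. The gap $1/3$ in (5) becomes $1$, and (7) holds with $Z=(2/L)\sum_Ab_A(2x(A)-1)$. Pairwise independence gives $\mathbb E_PZ^2\le1/L$, so Lemma 2(i) gives $a\le1.18\epsilon/\sqrt L+2\delta$. The choice of $h$ in Case 2 then gives $ha<1/3$ and $\alpha\ge h/(3N)$. Case 3 is unchanged.

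**Remark 4 (Random Dropouts).** The exponent is the same if the error is averaged over a uniformly random survivor set. Suppose $S\ge4k^2u_\lambda$. In the proof of Theorem 3(a), take $g=\lceil ku_\lambda\rceil$ and $r=\lfloor S/(2kg)\rfloor$. Proposition 1 gives a list $Y$ with error $\Omega(1/(k^2u_\lambda))$ whose clusters occupy at most $S/(2k)$ sites.

Add $k$ blank datasets and assign all datasets to sites at random. With probability at least $1/2$, the dropouts miss every cluster. Conditionally on this event, the output has law $\mathcal P_Y$. Some assignment therefore has average error $\Omega(1/(k^2u_\lambda))$.

**Remark 5 (Collusion).** Suppose $S-k\ge2$ and privacy of the other sites must hold when any one site reveals its $R_s$. Then the worst-case error is $\Omega(1)$, even for $k=0$.

To see this, replace the tag datasets of cluster $t$ by one dataset of $N_s$ samples with cost $\mathbf 1[w_t\ne A_t]$, and take $d=1$. Equation (4) still holds. In Step 2, the aggregator uses that site's $R_s$ to compute its message for every address, as in the residual function attack [12]. The rest of the proof is unchanged. Since $L$ is now unrestricted, take $L\ge(\epsilon N)^2$ and $r=\lfloor(S-k)/2\rfloor$.

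## 5 Conclusions

Low sensitivity guarantees pooled accuracy for one-message protocols when no site drops out or colludes. With $k$ dropouts and enough sites, the optimal exponent is $2/(k+2)$, and no choice of correlated noise improves it. The loss is specific to a single round. With a second round and no collusion, the aggregator can forward data encrypted under the sites' shared keys to a surviving site, which returns one noisy value.

Some gaps remain. For growing $k$, our bounds differ by a factor $O(\min\{k,\log(2\epsilon N)\})$. For small sites they also differ in their dependence on $\delta$. In particular, for pure DP with one sample per site, we show only that the exponent lies between $1/(k+1)$ and $2/(k+2)$. Finally, we have not optimized communication, which is exponential with the PSM construction of Appendix A.

## References

[1] H. Imtiaz, J. Mohammadi and A. D. Sarwate, "Distributed differentially private computation of functions with correlated noise," arXiv:1904.10059, 2019.

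[2] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[3] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[4] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," CCS, 2017.

[5] T.-H. H. Chan, E. Shi and D. Song, "Privacy-preserving stream aggregation with fault tolerance," Financial Cryptography, 2012.

[6] C. Sabater, A. Bellet and J. Ramon, "An accurate, scalable and verifiable protocol for federated differentially private averaging," arXiv:2006.07218.

[7] S. Vithana, V. R. Cadambe, F. P. Calmon and H. Jeong, "Correlated privacy mechanisms for differentially private distributed mean estimation," SaTML, 2025.

[8] M. Pathegama, S. Avasarala, V. R. Cadambe and J. Ziani, "Local differential privacy with correlated noise achieves central-DP optimal cost," arXiv:2605.30476, 2026.

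[9] U. Feige, J. Kilian and M. Naor, "A minimal model for secure computation," STOC, 1994.

[10] Y. Ishai and E. Kushilevitz, "Private simultaneous messages protocols with applications," ISTCS, 1997.

[11] A. Beimel, Y. Ishai and E. Kushilevitz, "Ad hoc PSM protocols: Secure computation without coordination," EUROCRYPT, 2017.

[12] S. Halevi, Y. Lindell and B. Pinkas, "Secure computation on the web: Computing without simultaneous interaction," CRYPTO, 2011.

[13] P. Jain, S. Raskhodnikova, S. Sivakumar and A. Smith, "The price of differential privacy under continual observation," ICML, 2023.

[14] M. Bun, J. Ullman and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," STOC, 2014.

[15] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

## Appendix

### A Proof of Lemma 1

Embed the range of $G$ in a prime field $\mathbb F$ whose size exceeds the number of parties. Independently for each possible input vector $\mathbf a$, the parties share:

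- a uniform nonzero $\beta_{\mathbf a}\in\mathbb F$ and a uniform $\gamma_{\mathbf a}\in\mathbb F$;
- masks $\mathbf e_{\mathbf a,s}\in\mathbb F^2$, uniform subject to $\sum_s\mathbf e_{\mathbf a,s}=(0,G(\mathbf a))$.

Party $s$ holds $z_s$. It sends $\mathbf 1[z_s\ne a_s](\beta_{\mathbf a},\gamma_{\mathbf a})+\mathbf e_{\mathbf a,s}$ for every $\mathbf a$, in a shared, secret, uniformly random order.

For each $\mathbf a$, these vectors are uniform subject to their sum. For $\mathbf a=\mathbf z$, the sum is $(0,G(\mathbf z))$. Otherwise the number of disagreeing parties is nonzero in $\mathbb F$, so the sum is uniform on $(\mathbb F\setminus\{0\})\times\mathbb F$. The unique sum with first coordinate zero reveals $G(\mathbf z)$, and its position is uniform. The joint law therefore depends only on $G(\mathbf z)$. ∎

### B Proof of Lemma 2

(i) Integrating tail probabilities over $[0,1]$ gives
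$$\mathbb E_QZ_+\le e^{\epsilon'}\mathbb E_PZ_++\delta',\qquad \mathbb E_QZ_-\ge e^{-\epsilon'}\mathbb E_PZ_--\delta'.$$
Subtract, and use $\mathbb E_PZ_+=\mathbb E_PZ_-=\frac12\mathbb E_P|Z|$.

(ii) Put $z_0=\sigma\sqrt{2\epsilon'}$. Then
$$\mathbb E_QZ\le\int_0^1Q(Z>z)\,dz\le z_0+\int_0^\infty e^{\epsilon'-(z_0+s)^2/(2\sigma^2)}\,ds+\delta'.$$
The last integrand is at most $e^{-s^2/(2\sigma^2)}$, whose integral is $\sigma\sqrt{\pi/2}$. ∎
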